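# Hardness of Learning Overcomplete Dictionaries with Semirandom Supports

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a tight statistical query lower bound for dictionary learning at nearly linear sparsity. The samples are
$$y=Ax,$$
where $A$ is an unknown $n\times m$ Gaussian matrix with $n^{2+\theta}\le m\le \mathrm{poly}(n)$, and $x$ has about $k$ nonzero entries, all equal to $\pm1$. When the entries of $x$ are independent, $A$ can be learned in polynomial time. Suppose the signs are slightly biased, and an adversary adds a vanishing fraction of valid samples, choosing only their supports. We show that the statistical query complexity becomes $n^{\Theta(\log n/\log(n/k))}$. This is superpolynomial for $k=n/\mathrm{polylog}(n)$, although $A$ is a restricted isometry and polynomially many samples identify it.

The same bound holds for unbiased signs if the adversary may choose the signs of its samples, or if there is a small amount of dependent noise. The proof cancels the low-degree information about $A$ by a telescoping series of averages over disjoint supports.

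## 1 Introduction

Dictionary learning asks for a set of directions in which data has a sparse representation. It is a basic problem in unsupervised learning, and the usual model for extracting features that a neural network stores in superposition (Elhage et al., 2022). The learner sees samples $y=Ax$ with $k$-sparse $x$ and has to find the columns of $A\in\mathbb R^{n\times m}$. For a known random $A$, compressed sensing recovers $x$ up to sparsity $k=n/\mathrm{polylog}(n)$. A long line of work tries to learn $A$ at the same sparsity.

For highly overcomplete dictionaries, the polynomial-time algorithms that reach this sparsity assume an ideal distribution for $x$, such as independent entries or uniformly random supports. Real features are correlated. To test whether such assumptions are needed, Awasthi and Vijayaraghavan (2018) introduced a *semirandom* model. Some samples have random supports, an adversary picks the supports of the rest, and all nonzero values are then drawn independently. Every added sample is a valid sparse combination of the columns, so it seems that it can only help.

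For symmetric values, they gave a polynomial-time algorithm up to sparsity roughly $\sqrt n$. They also gave a noise-tolerant test that identifies $A$ from polynomially many samples up to sparsity $n/\mathrm{polylog}(n)$. They asked for a polynomial-time algorithm at that sparsity.

In this paper we show that no statistical query (SQ) algorithm achieves this robustly. Any one of three small changes makes the problem superpolynomially hard: a slight bias in the signs, an adversary that also picks the signs of its own samples, or a little dependent noise. The first case includes nonnegative codes $x\in\{0,1\}^m$. SQ algorithms access the data through approximate expectations, so they include the method of moments and gradient methods with polynomial precision.

### 1.1 Our Results

Let $A$ be Gaussian with $n^{2+\theta}\le m\le n^C$, and let
$$L=\frac{\log n}{\log (n/k)}.$$
Thus $L=1/\gamma$ for $k=n^{1-\gamma}$, and $L=\Theta(\log n/\log\log n)$ for $k=n/\mathrm{polylog}(n)$. When $x$ has independent entries, $A$ can be learned in time $n^{O(1)}$ with an exponent that does not depend on $k$ (Proposition 1). Our main result shows how little it takes to lose this guarantee.

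**Theorem 1 (informal).** *Suppose the signs have bias at least $k/n$. By adding an $n^{-\Omega(1)}$ fraction of samples with chosen supports, an adversary can force SQ complexity $n^{\Omega(L)}$, even for finding one vector that is noticeably correlated with one column. For unbiased signs, the same holds if the adversary also chooses the signs of its samples. It also holds if $x$ is left exactly ideal and polynomially small dependent noise is added.*

The hard distributions have density $1\pm n^{-\Omega(1)}$ with respect to the ideal one. For such distributions the exponent is optimal, and the difficulty is computational.

**Theorem 2 (informal).** *If the density with respect to the ideal model lies in $[1/2,3/2]$, then all columns can be recovered with SQ complexity $n^{O(L)}$. An inefficient algorithm recovers them from $\mathrm{poly}(n)$ samples.*

One might expect the bias to be irrelevant, since subtracting two samples makes the data symmetric. This is not so.

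**Theorem 3 (informal).** *In the setting of Theorem 2, if the signs are exactly unbiased and only the supports are perturbed, then the SQ complexity is $n^{O(1)}$.*

Our lower bound therefore leaves out the exactly symmetric, noiseless case of the question of Awasthi and Vijayaraghavan. Theorem 3 shows that no bounded reweighting of the supports makes that case hard for SQ algorithms. Theorems 2 and 3 bound queries and precision, not running time.

After reviewing earlier work, we set up the model in Section 2. Section 3 constructs the hard distributions, and Section 4 states the upper bounds. The remaining proofs are in the appendix.

### 1.2 Related Work

**Sparsity below $\sqrt n$.** Spielman et al. (2012) learn square dictionaries. Arora et al. (2014b, 2015) and Agarwal et al. (2014) learn incoherent overcomplete dictionaries, and the former papers allow weak dependence in the supports. The closest work to ours is Awasthi and Vijayaraghavan (2018), whose semirandom model we use.

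**Nearly linear sparsity.** Arora et al. (2014a) and Barak et al. (2015) give quasipolynomial algorithms. Ma et al. (2016) obtain polynomial time for constant accuracy and constant overcompleteness. Novikov and White (2023) reach sparsity $n/\mathrm{polylog}(n)$ in polynomial time for uniformly random supports and $m\le n^2$. With exactly independent entries, methods for underdetermined ICA apply at any polynomial overcompleteness (Goyal et al., 2014).

**Lower bounds.** Dictionary learning is NP-hard in the worst case (Tillmann, 2015). We know of no published superpolynomial lower bound for random restricted isometries that are identifiable from polynomially many samples. In graph problems, helpful adversaries are known to move both statistical and computational thresholds (Moitra et al., 2016; Brennan and Bresler, 2020).

**Statistical queries and moment matching.** The SQ model is due to Kearns (1998), and Feldman et al. (2017) extended it to problems over distributions. Correcting a density by a polynomial so that it matches Gaussian moments is an idea of Diakonikolas et al. (2017). Diakonikolas et al. (2023) extend their analysis to singular distributions. In those works the data is Gaussian outside a hidden low-dimensional subspace. Here there are $m\gg n$ hidden directions, every noiseless sample must remain an exact sparse combination, and the correction depends on the same matrix that generates the samples. Our telescoping series is related to the higher-order bias corrections of Robins et al. (2008).

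Lattice methods can sometimes bypass SQ lower bounds on noiseless data (Zadik et al., 2022). Our bound is unchanged by independent Gaussian noise, which those methods are not known to tolerate at inverse polynomial levels.

## 2 Preliminaries

We define the model and the notation, and then the object that our construction is built from, which we call a control.

### 2.1 Data Model

Fix constants $\theta\in(0,1]$ and $C\ge3$. Throughout, $n$ is sufficiently large and
$$n^{2+\theta}\le m\le n^C,\qquad n^{1-\theta/140}\le k\le \frac n{\log^3n},\qquad 0\le\mu\le1,\qquad 0\le\sigma\le\frac1{\log n}.\tag{1}$$
The columns $a_1,\dots,a_m$ of $A$ are independent $\mathcal N(0,I_n/n)$ vectors. With high probability, $A$ is a restricted isometry of order $4k$ with constant $O(\sqrt{k\log n/n})$ (Baraniuk et al., 2008).

In the *ideal model*, the support $S$ contains each index independently with probability $q=k/m$. The nonzero entries of $x$ form a vector $v$ of independent signs with mean $\mu$. The sample is
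$$y=Ax+\sigma\sqrt{k/n}\;\xi,\qquad \xi\sim\mathcal N(0,I_n).\tag{2}$$
So $\sigma$ is the size of the noise relative to the signal, and $\mu=1$ gives Boolean codes.

**Definition 1.** An *$\epsilon$-perturbation* replaces the law of $(x,\xi)$ by a law whose density with respect to the ideal one lies in $[1-\epsilon,1+\epsilon]$. The density may depend on $A$. The perturbation is a

- *support perturbation* if the density is a function of $S$;
- *code perturbation* if the density is a function of $x$;
- *noise perturbation* if the marginal law of $x$ is exactly ideal.

A support $\epsilon$-perturbation is a mixture of the ideal model, with weight $1-\epsilon$, and a model with other supports and the same independent values. It is thus a semirandom instance with an $\epsilon$ fraction of adversarial samples. In every perturbation, $k/2\le|S|\le2k$ except with probability $e^{-\Omega(k)}$.

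An SQ algorithm with tolerance $\tau$ adaptively chooses functions $f:\mathbb R^n\to[-1,1]$, and an oracle returns any number within $\tau$ of $\mathbb E f(y)$. The algorithm *recovers $A$ to accuracy $\delta$* if it outputs unit vectors $u_1,\dots,u_m$ that, after reordering, satisfy $|\langle u_j,a_j\rangle|\ge1-\delta$.

### 2.2 Notations

We use the parameters
$$\omega=\frac nk,\qquad D=\Big\lfloor\frac{\theta L}{140}\Big\rfloor,\qquad \lambda=\frac{n^2}m,\qquad \phi=\frac{\omega^3}n,\qquad \eta=n^{-\theta/5},\qquad \Lambda=\frac{\omega^{2D}n^{-\theta/4}}{\sqrt\lambda}.$$
By (1),
$$D\ge1,\qquad 4D^2+1\le\omega,\qquad \omega^{7D}\le n^{\theta/20},\qquad \lambda\le n^{-\theta},\qquad\phi\le n^{-1/2},\qquad \Lambda\ge\omega^{2D}.\tag{3}$$

We write $h_\alpha$ for the orthonormal Hermite polynomials and $f^{=d}$ for the degree-$d$ Hermite component of $f$. Inner products and norms of functions refer to the standard Gaussian measure. For a quantity $W$ that depends on $A$, we write $\|W\|_A=(\mathbb E_AW^2)^{1/2}$.

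The construction treats each support size $s\in[k/2,2k]$ separately. We then view a support as an ordered $s$-tuple of distinct indices. Let $g_S\in\mathbb R^{n\times s}$ have columns $\sqrt n\,a_j$ for $j\in S$. The symbol $\mathrm{Avg}$ denotes the average over supports, signs and noise, with $A$ held fixed. When several supports appear, they are uniformly random subject to being pairwise disjoint.

### 2.3 Controls

The adversary would like to reweight a sample by a polynomial in $y$, but it is only allowed certain weights. For example, a support perturbation cannot look at the signs. A control turns a desired polynomial into an allowed weight that has the same effect on average.

A *frame* is a matrix $R\in\mathbb R^{s\times2}$ with orthonormal columns whose rows have squared norm at most $\phi$. For a fixed support and random $A$, the vector $X=g_SR\in\mathbb R^{2n}$ is standard Gaussian.

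**Definition 2.** Let $X\in\mathbb R^{2n}$ and $\xi\in\mathbb R^n$ be independent standard Gaussians. A *control* consists of

- a linear function $Y=Y(X,\xi)$ with $Y\sim\mathcal N(0,I_n)$;
- a law for $v\in\{\pm1\}^s$, and a frame $R_v$ for each $v$;
- for each $v$, a linear map $B_v$ with $B_v1=1$ that sends polynomials $p$ on $\mathbb R^n$ of degree at most $D^2$ to polynomials in $(X,\xi)$ of degree at most $\deg p$.

Define the polynomial $M_{v,\alpha}p$, of degree at most $\deg p+|\alpha|$, by
$$(M_{v,\alpha}p)(Y)=\mathbb E\big[h_\alpha(X)\,(B_vp)(X,\xi)\mid Y\big].$$
We require, for all $p$, $v$ and $1\le|\alpha|\le D$,
$$\mathbb E_vM_{v,0}\,p=p,\qquad \|M_{v,\alpha}p\|\le\Lambda\|p\|,\qquad \|B_vp\|\le\Lambda\,\omega^{2\deg p}\|p\|.\tag{4}$$

The first condition in (4) says that the weight $B_vp$ imitates $p(Y)$. The other two limit the cost of the imitation.

## 3 Our Construction

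We construct a perturbation under which every fixed query has almost the same expectation for almost all dictionaries. We explain the idea for Boolean codes first. The proofs of Lemmas 1, 3 and 4 are in Appendix A.

### 3.1 Warm-up: Boolean Codes

Let $\mu=1$ and $\sigma=0$. Up to scaling, a sample is $Y_S=g_S\mathbf 1/\sqrt s$. Over the randomness of $A$, the vectors $Y_S$ and $Y_{S'}$ are standard Gaussians with correlation $|S\cap S'|/s$. Hence
$$\mathrm{Var}_A\big(\mathrm{Avg}\,f(Y_S)\big)=\sum_{d\ge1}\|f^{=d}\|^2\;\mathbb E_{S,S'}\Big(\frac{|S\cap S'|}s\Big)^d,$$
where $S$ and $S'$ are independent. For $d\le D$ the last factor is about $(s^2/m)s^{-d}$, and it decreases with $d$. So a query with polynomial precision only sees $A$ through low degrees.

The information in degrees $1,\dots,D$ is carried by the polynomial
$$p=\sum_{1\le|\alpha|\le D}\big(\mathrm{Avg}\,h_\alpha(Y_S)\big)\,h_\alpha .$$
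There are at most $n^d$ indices of degree $d$, so $\mathbb E_A\|p\|^2\le(k^2/m)\,\omega^{O(D)}$, which is small. This suggests giving $S$ the weight $1-p(Y_S)$.

Two difficulties remain. The correction has its own fluctuation, which is only polynomially smaller than the original one, so we have to correct $D$ times. Also, $p$ and $Y_S$ depend on the same matrix. We handle this by computing all the corrections on disjoint supports.

### 3.2 Cancelling the Fluctuations

**Controls for the three adversaries.** We consider the following cases:

- **(a)** support perturbations, where $\mu=1$ or $k/n\le\mu\le1-k/n$;
- **(b)** code perturbations, for any $\mu$;
- **(c)** noise perturbations, for any $\mu$, where $\sigma^2m\ge n^{2+\theta/2}$.

In cases (a) and (b) we may take $\sigma=0$. The noise there is independent of $x$, so it can be absorbed into the query.

**Lemma 1.** *In each case there is a control for which the sample (2) equals $\sqrt{(s+\sigma^2k)/n}\;Y(g_SR_v,\xi)$. Moreover:*

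- *In case (a), $(B_vp)(g_SR_v,\xi)$ does not depend on $v$ or $\xi$. The law of $v$ is within total variation distance $e^{-k^{1/4}}$ of the ideal law.*
- *In case (b), $v$ has the ideal law and $B_vp$ does not depend on $\xi$.*
- *In case (c), $v$ has the ideal law, $M_{v,\alpha}p$ has mean zero for $\alpha\neq0$, and $B_vp$ is odd in $\xi$ whenever $p$ has mean zero.*

**Telescoping.** Fix a control. Let $S_1,S_2,\dots$ be disjoint supports, let $v_1,v_2,\dots$ be independent sign vectors, and put $X_r=g_{S_r}R_{v_r}$. Define
$$p_0=1,\qquad p_r=\sum_{1\le|\alpha|\le D}h_\alpha(X_r)\,M_{v_r,\alpha}\,p_{r-1}\qquad(1\le r\le D+1).$$
Then $\deg p_r\le rD$. For $r\le D$, let $w_r(S,v,\xi)$ be the average of $(B_vp_r)(g_SR_v,\xi)$ over $v_1,\dots,v_r$ and over disjoint supports $S_1,\dots,S_r$ that avoid $S$. Our weight is
$$w=\sum_{r=0}^D(-1)^rw_r,\qquad w_0=1.$$

Fix $f:\mathbb R^n\to[-1,1]$, and consider the function $F_r(X)=\mathbb E_\xi[f(Y)\,(B_vp_r)(X,\xi)]$. Let $F_r^{>D}$ be its part of Hermite degree above $D$. Define
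$$I_r=\mathrm{Avg}\,\langle f,p_r\rangle,\qquad \Delta_r=\mathrm{Avg}\,F_r^{>D}(g_SR_v).$$

**Lemma 2.** *For every $A$,*
$$\mathrm{Avg}\,[f(Y)\,w]=\langle f,1\rangle+(-1)^DI_{D+1}+\sum_{r=0}^D(-1)^r\Delta_r .$$

*Proof.* We have $\mathrm{Avg}[f(Y)w_r]=\mathrm{Avg}\,F_r(g_SR_v)$, and the Hermite coefficient of $F_r$ at $\alpha$ is $\langle f,M_{v,\alpha}p_r\rangle$. By (4), the term $\alpha=0$ averages to $I_r$. The terms with $1\le|\alpha|\le D$ average to $I_{r+1}$, because $(S,v)$ plays the role of $(S_{r+1},v_{r+1})$. So $\mathrm{Avg}[f(Y)w_r]=I_r+I_{r+1}+\Delta_r$, and the alternating sum telescopes. $\square$

**Averages over disjoint supports.** Each remaining term is the average of a function that does not depend on $A$, evaluated on disjoint supports. Such an average gains a factor for every argument and for every degree.

**Lemma 3.** *Let $r\le D+1$, let $R_1,\dots,R_r$ be frames, and let $1\le d_1,\dots,d_r\le D$. Let $F\in L^2((\mathbb R^{2n})^r)$ have Hermite degree exactly $d_a$ in its $a$-th argument. Then*
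$$\big\|\mathrm{Avg}\,F(g_{S_1}R_1,\dots,g_{S_r}R_r)\big\|_A^2\le2\|F\|^2\prod_{a=1}^r\big(2\lambda\phi^{d_a}\big).$$
*The bound also holds, with $d_r=D$, if $F$ has only degrees above $D$ in its last argument. Both statements remain true if the supports are drawn from a fixed set of at least $m/2$ indices.*

The term $I_{D+1}$ is small because it has many arguments. The terms $\Delta_r$ are small because one argument has high degree.

**Lemma 4.** *We have $\|I_{D+1}\|_A\le\sqrt2\,\eta^{D+1}$ and $\|\Delta_r\|_A\le\eta^r\phi^{D/2}$. For every fixed $S$ and $v$,*
$$\big(\mathbb E_{A,\xi}|w-1|^{2D+2}\big)^{1/(2D+2)}\le3\eta .$$

### 3.3 Detailed Construction and Guarantees

The weight $w$ could be negative, so we clip it.

> **Construction 1.** Given $A$, for each support size $s\in[k/2,2k]$:
> 1. Compute $w$ from the control in Lemma 1.
> 2. Let $\bar w$ be the point of $[1-\sqrt\eta,\,1+\sqrt\eta]$ closest to $w$.
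> 3. Conditionally on $|S|=s$, use the density $\bar w/\mathrm{Avg}\,\bar w$.
>
> Leave all other support sizes unchanged. Call the resulting law of the sample $P_A$.

The density lies in $1\pm3\sqrt\eta$. By Lemma 1, it is a support perturbation in case (a) and a code perturbation in case (b). In case (c), each $p_r$ with $r\ge1$ has mean zero, so $w-1$ and $\bar w-1$ are odd in $\xi$. Thus $\mathbb E_\xi\bar w=1$ for every $x$, and we have a noise perturbation.

Here is the formal version of Theorem 1.

**Theorem 4.** *Assume (1) and one of the cases (a), (b), (c). Let $c=\theta^2/7000$. Then $P_A$ comes from an $n^{-c}$-perturbation of the corresponding type. There is a distribution $Q$, independent of $A$, such that for every $f:\mathbb R^n\to[-1,1]$,*
$$\big\|\mathbb E_{P_A}f-\mathbb E_Qf\big\|_A\le n^{-2cL}.\tag{5}$$
*Consider any randomized SQ algorithm that makes at most $n^{cL}$ queries to $P_A$ with tolerance $n^{-cL}$, and outputs at most $n^{cL}$ unit vectors. For some valid oracle, with probability at least $1-2n^{-cL}$ over $A$ and the algorithm, every output $u$ satisfies $\max_j|\langle u,a_j\rangle|\le n^{-1/4}$.*

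*Proof.* Let $Q$ be the mixture of $\mathcal N\big(0,\frac{s+\sigma^2k}nI_n\big)$ over $s\sim\mathrm{Bin}(m,q)$. Fix $s\in[k/2,2k]$, and rescale $f$ so that it is a function of $Y$.

We have $|w-\bar w|\le|w-1|^{D+1}\eta^{-D/2}$. By Lemma 4 and Jensen's inequality,
$$\big\|\mathrm{Avg}\,|w-\bar w|\big\|_A\le(3\eta)^{D+1}\eta^{-D/2}\le(9\eta)^{D/2}.$$
Together with Lemmas 2 and 4 and $\phi\le\eta$, this gives
$$\big\|\mathrm{Avg}[f(Y)\bar w]-\langle f,1\rangle\big\|_A\le3(9\eta)^{D/2}.$$
The same bound for $f=1$ controls $\mathrm{Avg}\,\bar w-1$. Since $\mathrm{Avg}\,\bar w\ge1/2$, the error after normalization is at most $12(9\eta)^{D/2}$.

In case (a), returning to the ideal law of $v$ adds $O(e^{-k^{1/4}})$. The other support sizes add $e^{-\Omega(k)}$. Averaging over $s$, the total error is at most $n^{-\theta D/11}$. As $D\ge\theta L/280$, this proves (5).

Now fix the coins of the algorithm, and run it with the answers $\mathbb E_Qf$. Its queries and outputs are then independent of $A$. By (5), Chebyshev's inequality and a union bound, all these answers are valid for $P_A$ except with probability $n^{3cL}n^{-4cL}=n^{-cL}$. Take the oracle that gives them whenever they are valid. For a fixed unit vector $u$, the probability that $\max_j|\langle u,a_j\rangle|>n^{-1/4}$ is at most $2me^{-\sqrt n/2}$. A union bound over the outputs finishes the proof. $\square$

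Case (c) allows very small noise. For any fixed $b>0$, take $m=n^{2b+4}$ and $\sigma=n^{-b-1/2}$. The problem is then hard with independent supports, independent unbiased signs, and noise whose norm is at most $n^{-b}$ with overwhelming probability.

## 4 Matching Upper Bounds

In this section we assume (1) and fix $\delta\in(0,1/100]$. Implied constants depend only on $C$ and $\delta$. The proofs are in Appendix B. We first record that known methods solve the ideal model.

**Proposition 1.** *With high probability over $A$, an SQ algorithm recovers $A$ to accuracy $\delta$ in the ideal model, using time $n^{O(1)}$ and tolerance $n^{-O(1)}$.*

The next two statements are the formal versions of Theorems 2 and 3.

**Theorem 5.** *With high probability over $A$, the following holds for every $1/2$-perturbation. The dictionary can be recovered to accuracy $\delta$ with $n^{O(L)}$ queries of tolerance $n^{-O(L)}$. It can also be recovered, with high probability, from $n^{O(1)}$ samples.*

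**Theorem 6.** *Let $\mu=\sigma=0$. With high probability over $A$, under every support $1/2$-perturbation, the dictionary can be recovered to accuracy $\delta$ with $n^{O(1)}$ queries of tolerance $n^{-O(1)}$.*

In the direction of a column, a sample consists of a spike that occurs with probability $q$ and interference of variance about $k/n$. At order $O(L)$, the moment of the spike exceeds the whole moment of the interference, which gives Theorem 5. With unbiased signs, the interference stays nearly Gaussian even after conditioning on a typical support. Its moments can then be subtracted, and a constant order suffices.

## 5 Conclusion

At nearly linear sparsity, a random dictionary with $n^{2+\theta}$ columns is easy to learn in the ideal model. A vanishing perturbation raises its SQ complexity to $n^{\Theta(\log n/\log(n/k))}$. When only supports are perturbed, the outcome depends on whether the signs are biased.

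Several questions remain. Our weights are close to $1$ only when $m\gg k^2$, and we do not know whether $m\approx n^2$ is a true threshold. Our support perturbation uses that the nonzero values have equal magnitude, and it would be interesting to treat every value distribution with nonzero mean. It would also be valuable to base the hardness on a standard average-case assumption.

## A Details of the Lower Bound

We prove the three lemmas left open in Section 3. The Gaussian facts that we use are collected in Appendix C.

### A.1 Constructing the Controls

**Proof of Lemma 1.** Write $X=(X',X'')$, with one block for each column of the frame. The first column is always $v/\sqrt s$, so $Ax=\sqrt{s/n}\,X'$.

Fix a unit vector $e\perp\mathbf1$ with entries of magnitude at most $2/\sqrt s$. Unless stated otherwise, the second column is the entrywise product of $v$ and $e$. The rows then have squared norm at most $5/s\le\phi$. In every case the weight below is unchanged when $S$ and $v$ are reordered together.

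*Case (a).* Let $\rho=\frac1s\sum_jv_j$ and $\rho'=\sqrt{1-\rho^2}$. Condition $v$ on $|\rho-\mu|\le k^{-1/3}$. By Hoeffding's inequality, this fails with probability at most $2e^{-k^{1/3}/4}\le e^{-k^{1/4}}$. Since $\omega k^{-1/3}\le n^{-1/4}$, we have
$$\rho\ge\frac1{2\omega},\qquad \frac{\rho^d}{\mathbb E\rho^d}\le2\quad\text{for } d\le D^2.\tag{6}$$

If $\mu<1$, take $(\mathbf1-\rho v)/(\rho'\sqrt s)$ as the second column. It is a unit vector orthogonal to $v$. As $1-\rho\ge1/(2\omega)$, the rows have squared norm at most $(1+8\omega)/s\le\phi$. If $\mu=1$, then $\rho'=0$ and we keep the default column. Either way,
$$Z:=g_S\mathbf1/\sqrt s=\rho X'+\rho'X''.$$

Let $Y=X'$ and
$$B_vp=\sum_d\frac{p^{=d}(Z)}{\mathbb E\rho^d}.$$
This weight depends only on the support, and by (6) its norm is at most $(2\omega)^{\deg p}\|p\|$. By Lemma 7(i),
$$P_v:=M_{v,0}\,p=\sum_d\frac{\rho^d}{\mathbb E\rho^d}\,p^{=d}.$$
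Hence $\mathbb E_vP_v=p$ and $\|P_v\|\le2\|p\|$.

For $\alpha=(\alpha',\alpha'')$, integrate by parts in $X''$ using Lemma 7(ii). On a function of $Z$, a derivative in $X''$ equals $\rho'/\rho$ times the corresponding derivative in $X'$. Therefore
$$M_{v,\alpha}p=h_{\alpha'}\cdot\Big(\frac{\rho'}\rho\Big)^{|\alpha''|}\frac{\partial^{\alpha''}P_v}{\sqrt{\alpha''!}}.$$
By Lemma 7(ii), Lemma 8 and (3), its norm is at most $4(2\omega^{3/2})^D\|p\|\le\Lambda\|p\|$.

*Case (b).* Let $Y=X'$ and $B_vp=p(X')$. Then $M_{v,0}\,p=p$, and Lemma 8 gives $\|M_{v,\alpha}p\|\le2\omega^{D/2}\|p\|$.

*Case (c).* Let $\beta=\sigma\sqrt{k/(s+\sigma^2k)}$ and $\beta'=\sqrt{1-\beta^2}$, so that $\sigma/2\le\beta\le\sqrt2\sigma$. Let $Y=\beta'X'+\beta\xi$ and
$$B_vp=p^{=0}+\sum_{d\ge1}\frac{\langle\xi,\nabla p^{=d}(X')\rangle}{d\,\beta\,\beta'^{\,d-1}}.$$
Lemma 7(i) gives
$$\mathbb E\big[p^{=d}(X'\cos t+\xi\sin t)\mid Y\big]=(\beta'\cos t+\beta\sin t)^d\,p^{=d}(Y).$$
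Differentiating at $t=0$ shows that $M_{v,0}\,p=p$.

The terms of $B_vp$ are orthogonal, and $\mathbb E\|\nabla p^{=d}\|^2=d\|p^{=d}\|^2$. Also $\beta'^{-D^2}\le2$, because $\sigma\le1/\log n$. Thus $\|B_vp\|\le(4/\sigma)\|p\|$. By Lemma 8,
$$\|M_{v,\alpha}p\|\le\|h_\alpha B_vp\|\le(8/\sigma)\,\omega^{D/2}\|p\|.$$
The assumption $\sigma^2m\ge n^{2+\theta/2}$ says that $\Lambda\ge\omega^{2D}/\sigma$, so (4) holds.

Finally, $B_vp-p^{=0}$ is odd in $\xi$. Hence for $\alpha\ne0$ the mean of $M_{v,\alpha}p$ is $\mathbb E[h_\alpha(X)B_vp]=0$. $\square$

### A.2 Averages over Disjoint Supports

**Proof of Lemma 3.** Let $(S_a)$ and $(S'_a)$ be two independent tuples of disjoint supports, and put $X_a=g_{S_a}R_a$ and $X'_a=g_{S'_a}R_a$. The quantity to bound is the average over both tuples of $\mathbb E_A[F(X)F(X')]$.

Fix the tuples, and let $\Gamma_{ab}=\mathbb E_A[X_aX_b'^\top]$. Each index common to $S_a$ and $S'_b$ contributes the outer product of a row of $R_a$ with a row of $R_b$, tensored with $I_n$. So $\|\Gamma_{ab}\|\le\phi\,|S_a\cap S'_b|$. Setting $J_a=|S_a\cap\bigcup_bS'_b|$, we get $\sum_b\|\Gamma_{ab}\|\le\phi J_a$.

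Let $d=\sum_ad_a$. Write $F$ as a tensor $T$ of order $d$ applied to the Wick product of $X_1^{\otimes d_1},\dots,X_r^{\otimes d_r}$, with $T$ symmetric within each group. Then $\|F\|^2=\|T\|_F^2\prod_ad_a!$. Let $a(i)$ be the group of position $i$. By Lemma 9,
$$\big|\mathbb E_A[F(X)F(X')]\big|\le\|T\|_F^2\sum_{\pi}\prod_{i=1}^d\|\Gamma_{a(i),a(\pi(i))}\|,$$
where $\pi$ runs over the permutations of $[d]$. Each map $i\mapsto a(\pi(i))$ arises from at most $\prod_ad_a!$ permutations. Summing over all maps gives
$$\big|\mathbb E_A[F(X)F(X')]\big|\le\|F\|^2\prod_a(\phi J_a)^{d_a}.\tag{7}$$

Next we average over the tuples. Any $j$ specified positions of $(S_a)$ all fall in $\bigcup_bS'_b$ with probability at most $(2rs/m)^j$. Since $2rs^2/m\le\lambda$, a union bound gives
$$\Pr[J_a\ge j_a\text{ for all }a]\le\prod_a\lambda^{j_a}.$$
Using $j\le2^{j-1}$ and $2^D\lambda\le1/2$, we obtain
$$\mathbb E\prod_aJ_a^{d_a}\le\Big(\sum_{j\ge1}j^D\lambda^j\Big)^r\le(2\lambda)^r.\tag{8}$$
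This proves the first statement.

For the second, split $F$ into components $F_\ell$ of degree $\ell>D$ in the last argument. Different components have different total Hermite degree in $A$, so they are uncorrelated. For each one, (7) and Cauchy–Schwarz give
$$\big|\mathbb E_A[F_\ell(X)F_\ell(X')]\big|\le\|F_\ell\|^2\Big((\phi J_r)^D\prod_{a<r}(\phi J_a)^{d_a}+\mathbf 1\{\phi J_r>1\}\Big).$$
Sum over $\ell$ and apply (8) to the first term. The indicator has expectation at most $\lambda^{\sqrt n}$. This is smaller than $\prod_a(2\lambda\phi^{d_a})$, which is $n^{-O(\log^2n)}$. $\square$

### A.3 Bounding the Terms of the Series

**Proof of Lemma 4.** By Minkowski's inequality we may fix all the sign vectors. For $r\ge1$, expand
$$p_r=\sum_{\boldsymbol\alpha}\Big(\prod_{a=1}^rh_{\alpha_a}(X_a)\Big)P_{\boldsymbol\alpha},\qquad P_{\boldsymbol\alpha}=M_{v_r,\alpha_r}\cdots M_{v_1,\alpha_1}1,$$
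where $1\le|\alpha_a|\le D$ for all $a$. The polynomials $P_{\boldsymbol\alpha}$ do not depend on $A$. Since $M_{v,\alpha}1$ is a conditional expectation of $h_\alpha$, its norm is at most $1$. So (4) gives
$$\|P_{\boldsymbol\alpha}\|\le\Lambda^{r-1},\qquad \|B_vP_{\boldsymbol\alpha}\|\le(\Lambda\omega^{2D})^r\quad(\text{the latter for }r\le D).\tag{9}$$

We group the terms by their degrees $(d_1,\dots,d_r)$, apply Lemma 3 to each group, and add the resulting norms. There are at most $(2n)^d$ indices $\alpha$ of degree $d$. So, apart from the coefficient bounds (9), each of the $r$ arguments contributes a factor
$$\kappa:=\sum_{d=1}^D\sqrt{2\lambda}\,(2n\phi)^{d/2}\le\omega^{2D}\sqrt\lambda .$$
By the definition of $\Lambda$ and (3),
$$\omega^{3D}\Lambda\kappa\le\omega^{7D}n^{-\theta/4}\le\eta.\tag{10}$$

*The term $I_{D+1}$.* The coefficients are $\langle f,P_{\boldsymbol\alpha}\rangle$. Hence $\|I_{D+1}\|_A\le\sqrt2(\Lambda\kappa)^{D+1}\le\sqrt2\,\eta^{D+1}$.

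*The terms $\Delta_r$.* Now each coefficient is a function of one more argument, namely $(\mathbb E_\xi[f(Y)B_vP_{\boldsymbol\alpha}])^{>D}$. Because $|f|\le1$, its norm is at most $\|B_vP_{\boldsymbol\alpha}\|$. The second part of Lemma 3 gives
$$\|\Delta_r\|_A\le\sqrt2\,(\omega^{2D}\Lambda\kappa)^r\sqrt{2\lambda}\,\phi^{D/2}\le\eta^r\phi^{D/2}.$$
This includes $r=0$, where $B_v1=1$.

*The weight.* Condition on $g_S$ and $\xi$. Apply Lemma 3 to the columns outside $S$, with coefficients $(B_vP_{\boldsymbol\alpha})(g_SR_v,\xi)$. Integrating the bound for each group over $g_S$ and $\xi$ gives
$$(\mathbb E_{A,\xi}\,w_r^2)^{1/2}\le\sqrt2\,(\omega^{2D}\Lambda\kappa)^r.$$
Now $w_r$ is a polynomial of degree at most $2rD$ in $(A,\xi)$. By Lemma 8, its $L^{2D+2}$ norm exceeds its $L^2$ norm by a factor of at most $(2D+1)^{rD}\le\omega^{rD}$. By (10), that norm is at most $\sqrt2\,\eta^r$. Finally, $\sum_{r\ge1}\sqrt2\,\eta^r\le3\eta$. $\square$

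## B Details of the Upper Bounds

By standard Gaussian concentration, with probability $1-e^{-n^{\Omega(1)}}$,
$$\max_{i,j}\big|\langle a_i,a_j\rangle-\mathbf 1\{i=j\}\big|\le n^{-2/5},\qquad\Big\|\frac nmAA^\top-I_n\Big\|\le n^{-2/5},\qquad\Big\|\sum_ja_j\Big\|\le2\sqrt m.\tag{11}$$
We assume (11) from now on, and write $\bar a_j=a_j/\|a_j\|$.

### B.1 The Ideal Model

**Proof of Proposition 1.** Take a large constant $t$. By independence, the cumulant tensor of $y$ of order $2t$ is $\kappa_{2t}\sum_ja_j^{\otimes2t}$, where $\kappa_{2t}=q+O(q^2)$ is the corresponding cumulant of $x_1$. Querying the moments of order at most $2t$ estimates it to any inverse polynomial accuracy.

By (11) and Gershgorin's theorem, the Gram matrix of the vectors $\bar a_j^{\otimes t}$ has norm at most $2$. So after dividing by $\kappa_{2t}$, we know $\sum_j\bar a_j^{\otimes2t}$ up to an error of spectral norm $o(1)$ as an $n^t\times n^t$ matrix. Apply Lemma 10 with $K=m$ and $\rho=2n^{-2/5}$. The order it requires is a constant, and keeping one output near each $\pm\bar a_j$ recovers $A$. $\square$

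### B.2 Heavy and Light Coordinates

For a unit vector $u$, let $b_j=\langle u,a_j\rangle$ and $H=\{j:|b_j|>n^{-1/8}\}$. By (11) and Gershgorin's theorem, any $O(n^{1/4})$ of the numbers $b_j^2$ sum to at most $1+o(1)$. Hence $|H|\le2n^{1/4}$ and $\sum_{j\in H}b_j^2\le1+o(1)$.

Write $z=\langle u,y\rangle=z_H+z'$, where $z_H=\sum_{j\in H}b_jx_j$. Under a $1/2$-perturbation, $q_j=\Pr[j\in S]$ lies in $[q/2,3q/2]$. All estimates below are uniform in $u$.

**Lemma 5.** *Let $1\le t\le O(L)$. Under a $1/2$-perturbation,*
$$\mathbb E z_H^{2t}\le q\Big(2\max_j|b_j|^{2t-2}+n^{-1/3}\Big).$$
*If $u=\bar a_j$, then $\mathbb E\min(|z_H|,2)^{2t}\ge q/3$.*

*Proof.* Let $N=|S\cap H|$. If $N\le1$, then $z_H^{2t}=\sum_{j\in S\cap H}b_j^{2t}$. This case contributes at most $\sum_{j\in H}q_jb_j^{2t}\le 2q\max_j|b_j|^{2t-2}$.

Otherwise $z_H^{2t}\le(2N)^{2t}\le4^{tN}$. Since $\Pr[N=r]\le2(q|H|)^r$, this case contributes at most $4\cdot16^tq^2|H|^2$. That is at most $qn^{-1/3}$, because $q\le1/n$ and $16^t=n^{o(1)}$.

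For the last claim, the event $S\cap H=\{j\}$ has probability at least $(1-o(1))q/2$, and on it $|z_H|=\|a_j\|=1\pm n^{-2/5}$. $\square$

**Lemma 6.** *Suppose a set $U$ of unit vectors contains every $\bar a_j$, and every $u\in U$ has $\max_j|b_j|\ge1-\delta$. Then any maximal subset of $U$ whose pairwise inner products are at most $1/2$ in absolute value recovers $A$ to accuracy $\delta$.*

*Proof.* Each $u\in U$ is within $0.15$ of some $\pm\bar a_j$. Two vectors near the same column have inner product above $1/2$ in absolute value, and two vectors near different columns have inner product below $1/2$ in absolute value. So a maximal subset has exactly one vector per column. $\square$

### B.3 Proof of Theorem 5

Let $t=\lceil\max(2CL,t_0)\rceil$ for a large constant $t_0=t_0(\delta)$. Then $t\le\log n$.

In the ideal model, $z'$ is a Gaussian plus a sum of independent terms bounded by $n^{-1/8}$. By (11), its variance is at most $3/\omega$ and its mean is at most $3q\sqrt m\le1/\omega$ in magnitude. Bernstein's inequality gives
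$$(\mathbb E z'^{\,2t})^{1/2t}=O\big(\sqrt{t/\omega}+tn^{-1/8}\big)=O(\omega^{-1/3}).$$
The same bound holds after a $1/2$-perturbation. On the other hand, $q^{1/2t}\ge n^{-C/2t}\ge\omega^{-1/4}$. So $z'$ is negligible on the scale $q^{1/2t}$.

Let $T(u)$ be either $\mathbb Ez^{2t}$ or $\mathbb E\min(|z|,2)^{2t}$. We have $n^{-1/(6t)}=\omega^{-L/(6t)}=o(1)$. Lemma 5 and Minkowski's inequality therefore give
$$\begin{aligned}
(T(u)/q)^{1/2t}&\ge3^{-1/2t}-o(1)\ge1-\delta/4&&\text{if }u=\bar a_j,\\
(T(u)/q)^{1/2t}&\le2^{1/2t}(1-\delta)^{1-1/t}+o(1)\le1-3\delta/4&&\text{if }\max_j|b_j|\le1-\delta.
\end{aligned}$$
The two ranges of $T$ are $qn^{-o(1)}$ apart. Given an estimate of $T$ with uniform error $n^{-C-1}$, thresholding it produces a set $U$ as in Lemma 6.

For the SQ bound, use $T(u)=\mathbb Ez^{2t}$. Query the at most $n^{2t}$ monomials of degree $2t$, restricted to $\|y\|\le3m$ and divided by $(3m)^{2t}$. The restriction has an exponentially small effect, and tolerance $n^{-O(t)}$ suffices.

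For the sample bound, use the truncated version of $T$. Its integrand is at most $4^t=n^{o(1)}$. Its superlevel sets are complements of slabs, which have VC dimension $O(n)$. So $n^{O(1)}$ samples give the uniform estimate. $\square$

### B.4 Proof of Theorem 6

Let $\gamma=k/n$, and define polynomials $\mathrm{He}_i$ by $\sum_i\mathrm{He}_i(z)\zeta^i/i!=e^{\zeta z-\gamma\zeta^2/2}$. Take a constant $t\ge10(C+1)$ with $(1-\delta)^{2t-2}\le1/20$, and let $T(u)=\mathbb E\,\mathrm{He}_{2t}(z)$.

Given $S$, the variables $z_H$ and $z'$ are independent and symmetric. Therefore
$$T(u)=\sum_{i=0}^t\binom{2t}{2i}\,\mathbb E\big[z_H^{2t-2i}\,Q_i(S)\big],\qquad Q_i(S)=\mathbb E[\mathrm{He}_{2i}(z')\mid S].\tag{12}$$

Let $V_\ell=\sum_{j\in S\setminus H}b_j^{2\ell}$. The generating function of the $Q_i$ is $e^{-\gamma\zeta^2/2}\prod_{j\in S\setminus H}\cosh(\zeta b_j)$. Taking its logarithm shows that $Q_i$ is a fixed polynomial in $V_1-\gamma,V_2,\dots,V_i$. This polynomial is homogeneous of weight $i$ when the $\ell$-th variable has weight $\ell$.

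In the ideal model, $V_1$ is a sum of independent terms bounded by $n^{-1/4}$, and by (11) its mean is $\gamma\pm2n^{-2/5}$. By Bernstein's inequality, $|V_1-\gamma|\le n^{-1/10}$ except with probability $e^{-n^{\Omega(1)}}$. This remains true after the perturbation.

On this event, $V_\ell\le n^{-(\ell-1)/4}\le n^{-\ell/10}$ for $\ell\ge2$, so $Q_i=O(n^{-i/10})$. Outside it, the integrands in (12) are polynomially bounded, so the contribution is negligible. Lemma 5 gives $\mathbb Ez_H^{2t-2i}=O(q)$ for $i<t$, and $n^{-t/10}=o(q)$. Hence
$$T(u)=\mathbb Ez_H^{2t}+o(q).$$

By Lemma 5, $T(\bar a_j)\ge q/4$, while $T(u)\le q/8$ whenever $\max_j|b_j|\le1-\delta$. The moments of $y$ of order at most $2t$ determine $T$. So $n^{O(1)}$ queries of tolerance $n^{-O(1)}$ produce a set $U$ as in Lemma 6. $\square$

## C Tools

Lemmas 7–9 are standard; see Janson (1997).

**Lemma 7.** *Let $p$ be a polynomial on $\mathbb R^n$.*

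*(i) If $Y$ and $Z$ are jointly Gaussian standard vectors with $\mathbb E[ZY^\top]=\rho I_n$, then $\mathbb E[p^{=d}(Z)\mid Y]=\rho^dp^{=d}(Y)$.*

*(ii) We have $\langle h_\alpha,p\rangle=\langle1,\partial^\alpha p\rangle/\sqrt{\alpha!}$ and $\|\partial^\alpha p\|\le(\deg p)^{|\alpha|/2}\|p\|$.*

**Lemma 8 (hypercontractivity).** *Let $p$ be a polynomial of degree at most $d$ in Gaussian variables, where $d\ge1$. Then $\|p\|_{L^r}\le(r-1)^{d/2}\|p\|$ for $r\ge2$. Consequently,*
$$\|h_\alpha p\|\le2(4d+1)^{|\alpha|/2}\|p\|.$$

The consequence follows from Hölder's inequality with exponents $4d+2$ and $2+1/d$.

**Lemma 9 (Wick's formula).** *For jointly Gaussian centered variables $U_1,\dots,U_d,U'_1,\dots,U'_d$, the Wick products satisfy*
$$\mathbb E\big[{:}U_1\cdots U_d{:}\;{:}U'_1\cdots U'_d{:}\big]=\sum_\pi\prod_{i=1}^d\mathbb E[U_iU'_{\pi(i)}],$$
*where $\pi$ runs over the permutations of $[d]$. Wick products of different degrees are orthogonal.*

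**Lemma 10 (Ma et al., 2016, Theorem 1.5).** *Let $u_1,\dots,u_m$ be unit vectors with $\|\sum_ju_ju_j^\top\|\le K$ and $|\langle u_i,u_j\rangle|\le\rho$ for $i\neq j$. Let $\epsilon\in(0,1)$, and let $T$ be a symmetric tensor of order*
$$2t\ge O\Big(\frac{1+\log K}{\log(1/\rho)}\Big)\log\frac1\epsilon .$$
*There is an algorithm, running in time polynomial in the size of $T$, that outputs vectors $u'_i$ with the following property. The squared Hausdorff distance between $\{u_i'^{\otimes2}\}$ and $\{u_j^{\otimes2}\}$ is $O\big(\epsilon+\|T-\sum_ju_j^{\otimes2t}\|\big)$, where the norm is the spectral norm of the $n^t\times n^t$ flattening.*
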